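\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bmeta}{\bm{\eta}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\f}{\mathcal{F}}
\newcommand{\dkl}{D_{\mathrm{KL}}}
\newcommand{\dtv}{D_{\mathrm{TV}}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\BC}{\mathrm{BC}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\arsinh}{arsinh}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{SHARP RISK BOUNDS FOR\\ HIDDEN MARKOV MODELING OVER GRAPHS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
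This work determines the worst-case order of the Kullback--Leibler divergence between the centralized Bayesian filter and the diffusion filter for hidden Markov models (HMMs) over graphs. The upper and lower bounds match jointly in the number of agents, the network mixing, the step-size and the ergodicity coefficient. They improve the known dependence on the mixing rate from linear to quadratic, and on the number of agents from $K^{3/2}$ to $K$. We also give bounds that use the informativeness of the observations and do not require ergodicity. A quadratic bound holds near the fully-connected network if, and only if, the centralized filter is stable.
\end{abstract}

\section{Introduction and Related Work}

We study $K$ agents that are linked by a graph and receive private observations of a finite-state Markov chain. Each agent wants to know the current state of the chain. For this task, Kayaalp, Bordignon, Vlaski and Sayed \cite{source} introduced the diffusion HMM strategy, in which a local filtering step is followed by one round of geometric averaging of beliefs. They bounded its asymptotic risk $J_\infty$, the expected Kullback--Leibler (KL) divergence from the centralized posterior. The strongest bound that we know of is in their extended work with Matta \cite[Theorem 1]{journal}, which saves a factor $\sqrt K$ over \cite{source}:
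\begin{equation}\label{eq:old}
J_\infty\le \frac{2\sqrt K\,\gamma\lambda\alpha}{1-\kappa},
\qquad \lambda\triangleq\max\Big\{\Big|1-\frac K\gamma\Big|,\rho_2\Big\}.
\end{equation}
Here $\gamma$ is the step-size, $\alpha$ bounds the log-likelihoods, $\rho_2$ is the mixing rate of the graph, and $\kappa<1$ is the Dobrushin coefficient of the chain. This leaves open the true order of the risk. It also says nothing when $\kappa=1$, however informative the data are. Finding bounds that reflect both ergodicity and informativeness is posed as a problem in \cite{source}.

Other guarantees for distributed Bayesian filters require several communication rounds per observation \cite{kalogerias} or slowly varying likelihoods \cite{bandyopadhyay}. For a fixed state, geometric averaging learns the truth on connected graphs \cite{nedic,lalitha}, and the remaining loss relative to centralized decisions is studied in \cite{scala,carpentiero}. For rare transitions, the work \cite{khammassi} finds the scaling of the error probability of adaptive social learning. These results concern other algorithms or special dynamics. In comparison, we keep the algorithm and the risk of \cite{source} and allow every transition model.

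Our analysis borrows several ideas from single-agent filtering. Balancing KL contraction against a per-step error goes back to Boyen and Koller \cite{boyen}. Time-uniform robustness under mixing assumptions is established in \cite{legland,chigansky,cohenfausti}, and the use of Hilbert's projective metric for this purpose follows \cite{legland,cohenfausti}. Even-Dar, Kakade and Mansour \cite{evendar} introduced the observability constant used below in order to study misspecified filters. Golowich, Moitra and Rohatgi \cite{golowich} showed that it makes a square-root R\'enyi potential contract, and Lemma~\ref{lem:bayes} is an estimate of that type. Filter stability is related to detectability in \cite{vanhandel,mehta}, the latter working with the $\chi^2$-divergence. Exterior products, which underlie Lemma~\ref{lem:stable}, were applied to filters in \cite{atar}. We use these two lemmas only as tools, and prove them in the form needed. Finally, separating a network into its centroid and a disagreement term is a standard device for adaptive networks \cite{chen}.

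\medskip
\noindent\textbf{Contributions.} Theorem~\ref{th:upper} gives explicit bounds that are never larger than \eqref{eq:old}, are quadratic for small $\lambda$, and combine ergodicity with informativeness. Theorem~\ref{th:sharp} shows that, under the assumptions of \cite{source}, they give the exact worst-case order for all step-sizes $K/2\le\gamma\le 2K$. Theorem~\ref{th:memory} replaces ergodicity by the forgetting time of the centralized filter and locates, up to constants, the threshold beyond which the risk can be infinite. Corollary~\ref{co:iff} characterizes the models that admit a bound of order $\lambda^2$. The models behind the lower bounds are constructed in Section~\ref{sec:models}.

\section{Algorithm Description}

The setting is that of \cite{source}. There are $K\ge2$ agents and a finite set $\Theta$ of $H\ge 2$ hypotheses. A \emph{belief} is a probability vector on $\Theta$. The true state $\btheta_i^\circ$ is a Markov chain with initial law $\mu_0^\star$ and known transition probabilities $T(\theta|\theta')$. At time $i\ge1$, agent $k$ receives an observation $\bxi_{k,i}$ with density $L_k(\cdot|\btheta_i^\circ)$ relative to a fixed reference measure. We write $\bxi_i=\{\bxi_{k,i}\}_{k=1}^K$, and $\f_i$ for the $\sigma$-field generated by $\bxi_1,\dots,\bxi_i$.

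\begin{assumption}\label{as:1}
Given the state sequence, the observations are independent over agents and time. In particular, the joint likelihood is $L^\star(\xi|\theta)=\prod_k L_k(\xi_k|\theta)$.
\end{assumption}

\begin{assumption}
The combination matrix $A=[a_{\ell k}]$ is symmetric, doubly stochastic and primitive. The second largest modulus of its eigenvalues is denoted by $\rho_2$.
\end{assumption}

\begin{assumption}\label{as:3}
For each $k$, the densities $L_k(\cdot|\theta)$ have a common support, on which $|\log L_k|\le\alpha$. Here $\alpha>0$.
\end{assumption}

\subsection{Optimal Centralized Belief Recursion}

For a belief $p$, define the prediction and Bayes maps by
\[
(\sT p)(\theta)\triangleq\sum_{\theta'}T(\theta|\theta')p(\theta'),\qquad
(\sB_\xi p)(\theta)\propto L^\star(\xi|\theta)p(\theta).
\]
The laws of $\btheta_i^\circ$ given $\f_{i-1}$ and given $\f_i$ are, respectively,
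\begin{equation}\label{eq:central}
\bmeta_i^\star=\sT\bmu_{i-1}^\star,\qquad \bmu_i^\star=\sB_{\bxi_i}\bmeta_i^\star .
\end{equation}

\subsection{Diffusion HMM Strategy}

With step-size $\gamma>0$, agent $k$ computes \cite{source}
\begin{align}
\bmeta_{k,i}&=\sT\bmu_{k,i-1} &&\text{(Evolve)}\label{eq:evolve}\\
\bpsi_{k,i}(\theta)&\propto L_k(\bxi_{k,i}|\theta)^\gamma\,\bmeta_{k,i}(\theta) &&\text{(Adapt)}\\
\bmu_{k,i}(\theta)&\propto\prod_{\ell}\bpsi_{\ell,i}(\theta)^{a_{\ell k}} &&\text{(Combine).}\label{eq:combine}
\end{align}
The case $\lambda=0$ means that $\gamma=K$ and $a_{\ell k}=1/K$. Agents with a common initial belief then run the recursion \eqref{eq:central} from that belief.

\section{Main Results}

The next assumption and the three above are in force throughout.

\begin{assumption}\label{as:4}
The initial beliefs $\mu_0^\star$ and $\mu_{k,0}$ are deterministic and strictly positive.
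\end{assumption}

The risks are
\[
J_{k,i}\triangleq\e\,\dkl(\bmu_i^\star\|\bmu_{k,i}),\qquad
J_\infty\triangleq\max_k\limsup_{i\to\infty}J_{k,i}.
\]
The chain enters through $\kappa=\kappa(T)\triangleq\max_{\theta,\theta'}\dtv(T(\cdot|\theta),T(\cdot|\theta'))$, where $\dtv$ is half the $\ell_1$ distance. By \eqref{eq:sdpi} below, the prior risk $\e\,\dkl(\bmeta_i^\star\|\bmeta_{k,i})$ is at most $\kappa J_{k,i-1}$. All our upper bounds therefore apply to it as well, with an extra factor $\kappa$.

The network enters through
\[
\tau=\tau(A)\triangleq\max_{k,k'}\frac12\sum_\ell|a_{\ell k}-a_{\ell k'}|,\qquad
\delta\triangleq2\alpha\max_k\sum_\ell|\gamma a_{\ell k}-1| .
\]
These quantities satisfy
\begin{equation}\label{eq:compare}
\rho_2\le\tau\le\min\big\{1,\sqrt{K/2}\,\rho_2\big\},\qquad
\delta\le2\alpha\min\big\{\sqrt K\gamma\lambda,\ |\gamma-K|+2\gamma\tau\big\}.
\end{equation}
Indeed, $A$ contracts the range of a real vector by the factor $\tau$, so $\rho_2\le\tau$. The difference of two columns of $A$ has Euclidean norm at most $\sqrt2\rho_2$, and $\gamma A-\mathbf 1\mathbf 1^\top$ has spectral norm $\gamma\lambda$. The Cauchy--Schwarz inequality then gives the two bounds that contain $\sqrt K$. The last bound holds because the columns of $A$ average to $\mathbf 1/K$. When $\tau<1$, we also set
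\[
\omega\triangleq2\Big(\frac{\alpha\gamma\tau}{1-\tau}\Big)^2,\qquad
\bar\delta\triangleq2\alpha|\gamma-K|+\omega .
\]

To measure informativeness, let $\sigma\in[0,1]$ be the observability constant of \cite{evendar}. It is the largest number such that
\begin{equation}\label{eq:sigma}
\int\Big|\sum_\theta g(\theta)L^\star(\xi|\theta)\Big|\,d\xi\ge\sigma\sum_\theta|g(\theta)|
\quad\text{for all real $g$ with }\sum_\theta g(\theta)=0 .
\end{equation}
It is positive exactly when the joint likelihoods are linearly independent, which need not be the case for any single agent. With the Bhattacharyya coefficients $\BC(\theta,\theta')\triangleq\prod_k\int\sqrt{L_k(\xi|\theta)L_k(\xi|\theta')}\,d\xi$, define
\[
\beta^2\triangleq\min\Big\{1-\sigma^2,\ \sum_{\theta<\theta'}\BC(\theta,\theta')^2\Big\},\qquad q\triangleq\beta\sqrt\kappa .
\]
Let $P_e\triangleq\limsup_i\e[1-\max_\theta\bmu_i^\star(\theta)]$ be the asymptotic error probability of the centralized filter, and put
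\begin{equation}\label{eq:Phi}
\Phi(u)\triangleq\min\left\{\frac{u}{1-\kappa},\ \ \frac{u^2}{8(1-\sqrt\kappa)^2},\ \
\frac{\min\{1,2\sqrt{P_e}\}\;u\sinh(u/2)}{(1-q)(1-qe^{u/2})}\right\}.
\end{equation}
The first two entries are read as $+\infty$ if $\kappa=1$, and the third if $qe^{u/2}\ge1$.

\begin{theorem}\label{th:upper}
For every transition model, network and step-size,
\begin{equation}\label{eq:direct}
J_\infty\le\Phi(\delta).
\end{equation}
If $\tau<1$, then also
\begin{equation}\label{eq:centroid}
J_\infty\le\Big(\sqrt\omega+\sqrt{\Phi(\bar\delta)}\Big)^2 .
\end{equation}
\end{theorem}
\begin{proof} See Appendix~\ref{app:upper}. \end{proof}

By \eqref{eq:compare}, the first entry of $\Phi(\delta)$ is at most the bound \eqref{eq:old}. The second entry is quadratic in $\lambda$. Inequality \eqref{eq:centroid} adds a cancellation across agents. At $\gamma=K$, the error $\bar\delta$ that accumulates over time is itself quadratic in $\tau$.

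The third entry combines ergodicity and informativeness through the product $q=\beta\sqrt\kappa$, and it can be finite at $\kappa=1$. For a fixed state and $\beta e^{\delta/2}<1$, the joint likelihoods are distinct, so $P_e=0$ and the bound gives $J_\infty=0$. As another example, take $H=2$ and $\gamma=K$, and let each agent have a Bhattacharyya coefficient of at most $e^{-c}$, with $c>0$. Then $q\le e^{-cK}$, $P_e\le e^{-cK}/2$ and $\delta\le4\alpha K\tau$. For fixed $\tau<c/(4\alpha)$ we obtain
\[
J_\infty=O\big(Ke^{-(c/2-2\alpha\tau)K}\big)
\]
uniformly over all transition models. The risk thus vanishes as the network grows.

We next show that Theorem~\ref{th:upper} has the right order. Fix $\alpha>0$, $K\ge2$, $\gamma\in[K/2,2K]$ and $\tau_0\in[0,1]$, and let
\[
\phi(x)\triangleq\min\{x,x^2\},\qquad b\triangleq|\gamma-K|+\phi(\gamma\tau_0).
\]
Let $W(\kappa_0)$ be the supremum of $J_\infty$ over all finite models, networks and initial beliefs that satisfy Assumptions~\ref{as:1}--\ref{as:4} with $\tau(A)\le\tau_0$ and $\kappa(T)\le\kappa_0$. We write $X\asymp Y$ if $cY\le X\le CY$ for positive constants that depend \emph{only on $\alpha$}.

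\begin{theorem}\label{th:sharp}
For every $\kappa_0\in[0,1)$,
\begin{equation}\label{eq:sharp}
W(\kappa_0)\asymp\phi(\gamma\tau_0)+\phi\left(\frac{|\gamma-K|+\phi(\gamma\tau_0)}{1-\kappa_0}\right).
\end{equation}
\end{theorem}
\begin{proof} See Appendix~\ref{app:sharp}. \end{proof}

For comparison, take $\gamma=K$ and constrain the network by $\rho_2\le\rho$. The bound \eqref{eq:old} is then of order $K^{3/2}\rho/(1-\kappa_0)$. By \eqref{eq:compare} and \eqref{eq:sharp}, the true worst-case order is
\[
\frac{K}{1-\kappa_0}\quad\text{for fixed }\rho>0,\qquad\qquad
\rho^2+\min\Big\{\frac{\rho^2}{1-\kappa_0},\frac{\rho^4}{(1-\kappa_0)^2}\Big\}\quad\text{for fixed }K .
\]
For instance, when $K$ is fixed and $\rho=1-\kappa_0\to0$, the bound \eqref{eq:old} stays constant, while the worst-case risk is of order $\rho^2$.

Ergodicity and informativeness both act by making the centralized filter forget its past. This suggests a more general hypothesis. For beliefs $p,\nu$ with the same support, let
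\[
\chi(p,\nu)\triangleq\Big(\sum_\theta\frac{(p(\theta)-\nu(\theta))^2}{\nu(\theta)}\Big)^{1/2}.
\]
Let $p_n$ and $\nu_n$ result from $n$ steps of \eqref{eq:central}, started from $p$ and $\nu$, on the same observations generated with $\btheta_0^\circ\sim p$. The centralized filter is \emph{stable} if $\e\,\dtv(p_n,\nu_n)\to0$ for all strictly positive $p,\nu$. Its \emph{memory} $n^\star$ is the least $n\ge1$ such that
\begin{equation}\label{eq:memory}
\e\,\chi(p_n,\nu_n)\le\tfrac12\chi(p,\nu)\quad\text{for all $p,\nu$ with the same support,}
\end{equation}
with $n^\star=\infty$ if there is none. Every stable filter has finite memory (Lemma~\ref{lem:stable}). Moreover, \eqref{eq:sdpi} and Lemma~\ref{lem:bayes} show that \eqref{eq:memory} holds once $q^n\le1/2$. Since $q^2\le e^{-(1-\kappa+\sigma^2)}$, it follows that
\begin{equation}\label{eq:nstar}
n^\star\le\frac{4}{1-\kappa+\sigma^2}.
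\end{equation}
Define $W^\star(n)$ in the same way as $W(\kappa_0)$, with the constraint $n^\star\le n$ in place of $\kappa(T)\le\kappa_0$.

\begin{theorem}\label{th:memory}
For any step-size, if $\tau<1$, $n^\star<\infty$ and $n^\star\bar\delta\le1$, then
\begin{equation}\label{eq:memorybound}
J_\infty\le2\omega+12\,(n^\star\bar\delta)^2 .
\end{equation}
Furthermore, there are $c,C>0$, depending only on $\alpha$, such that for $\gamma\in[K/2,2K]$ and all integers $n\ge1$,
\begin{align}
W^\star(n)&\asymp\phi(\gamma\tau_0)+(nb)^2 &&\text{if } nb\le c,\label{eq:below}\\
W^\star(n)&=\infty &&\text{if } nb\ge C\text{ and } n\ge C.\label{eq:above}
\end{align}
The infinite value is attained by a model with $\sigma>0$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:memory}. \end{proof}

Informative observations can therefore take the place of ergodicity, but only on networks that mix well enough. By \eqref{eq:above}, the condition $\sigma>0$ does not by itself keep the risk finite on every connected network. Particular chains can behave better. For a fixed state, learning takes place on every connected network \cite{nedic,lalitha}, whereas \eqref{eq:direct} recovers it only when $\beta e^{\delta/2}<1$.

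Near $\lambda=0$, we can identify the weakest possible replacement for the hypothesis $\kappa<1$.

\begin{corollary}\label{co:iff}
Fix $K$, the transition model and the likelihoods. The following are equivalent.
\begin{enumerate}
\item[(i)] The centralized filter is stable.
\item[(ii)] There are $C,\lambda_0>0$ such that $J_\infty\le C\lambda^2$ for all $A$ and $\gamma$ with $\lambda\le\lambda_0$, and all initial beliefs.
\item[(iii)] At $\lambda=0$, one has $J_\infty=0$ for all initial beliefs.
\end{enumerate}
\end{corollary}
\begin{proof}
Assume (i), so that $n^\star<\infty$ by Lemma~\ref{lem:stable}. If $\lambda\le1/\sqrt{2K}$, then $\gamma\le2K$, $|\gamma-K|\le2K\lambda$ and $\tau\le\sqrt{K/2}\,\lambda\le1/2$. Hence $\omega=O(\lambda^2)$ and $\bar\delta=O(\lambda)$, and \eqref{eq:memorybound} gives (ii). Clearly (ii) implies (iii). To obtain (i) from (iii), take $\mu_0^\star=p$ and $\mu_{k,0}=\nu$ for all $k$. At $\lambda=0$ we have $\bmu_{k,n}=\nu_n$, and Pinsker's inequality applies.
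\end{proof}

\section{Worst-Case Models}\label{sec:models}

The lower bounds come from a hidden binary mode. In one mode the agents see pure noise. In the other they see noisy copies of fresh random signs. The observations have the same law in both modes, but raising the likelihoods to the powers $\gamma a_{\ell k}$ creates spurious evidence for one of them.

Observations in this section are signs, and densities are taken relative to the uniform probability measure. They can equally be realized as piecewise constant densities on $[0,1]$. Put $\epsilon\triangleq\min\{1/2,1-e^{-\alpha/2}\}$, so that $|\log(1\pm\epsilon)|\le\alpha/2$, and define
\[
\Lambda(x)\triangleq\log\frac{(1+\epsilon)^x+(1-\epsilon)^x}{2},\qquad
R(x,y)\triangleq\Lambda(x)-\Lambda(y)-(x-y)\Lambda'(y).
\]
We have $\Lambda''>0$, $R\ge0$ and $\Lambda(0)=\Lambda(1)=0$. We consider matrices $A$ whose columns are permutations of one another. For such matrices,
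\[
v\triangleq\sum_\ell\Lambda(\gamma a_{\ell k})
\]
does not depend on $k$. For any signs $\xi_1,\dots,\xi_K$,
\begin{equation}\label{eq:evidence}
2^{-K}\sum_{z\in\{\pm1\}^K}\prod_\ell(1+\epsilon z_\ell\xi_\ell)=1,\qquad
2^{-K}\sum_{z\in\{\pm1\}^K}\prod_\ell(1+\epsilon z_\ell\xi_\ell)^{\gamma a_{\ell k}}=e^{v}.
\end{equation}
All initial beliefs below are uniform.

\subsection{A Geometrically Ergodic Model}

The state $(s,t,z)$ consists of a mode $s\in\{0,1\}$, an age $t\in\{1,\dots,N\}$, and signs $z\in\{\pm1\}^K$. At every step, $z$ is redrawn uniformly. Independently, with probability $1-\kappa_0$, the mode is redrawn uniformly and the age is reset to $1$. Otherwise the mode is kept and the age becomes $\min\{t+1,N\}$. Thus $\kappa(T)\le\kappa_0$. The likelihoods are $L_\ell(\xi|s,t,z)=1+\epsilon s z_\ell\xi$.

\begin{proposition}\label{pr:ergodic}
For these models,
\[
\sup_N J_\infty\ge\frac12\sum_\ell R(\gamma a_{\ell k},1)+\log\cosh\frac{v}{2(1-\kappa_0)} .
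\]
\end{proposition}
\begin{proof}
After a prediction step, $z$ is uniform and independent of $(s,t)$ under every belief. By the first identity in \eqref{eq:evidence}, the centralized Bayes step leaves the marginal of $(s,t)$ unchanged. Hence, under $\bmu_i^\star$, the mode is uniform and independent of the age. For $t<N\le i$, the age equals $t$ with probability $(1-\kappa_0)\kappa_0^{t-1}$.

Suppose that all agents have the same $(s,t)$-marginal at time $i-1$. They then have a common prior $\eta_i$, and $\bmu_{k,i}\propto\eta_i\prod_\ell L_\ell^{\gamma a_{\ell k}}$. By \eqref{eq:evidence}, the new marginal is proportional to $\eta_i(s,t)e^{sv}$, which is again common to all agents. By induction, for each age $t<N\le i$ of positive probability, every agent assigns odds $e^{vt}$ to $s=1$ against $s=0$, given $t$. The KL divergence of a fair bit from a bit with these odds is $\log\cosh(vt/2)$.

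Given $s=1$ and $t$, the signs $z_\ell$ are independent under both beliefs. Their laws are $\frac12(1+\epsilon z_\ell\bxi_{\ell,i})^xe^{-\Lambda(x)}$, with $x=1$ for the centralized filter and $x=\gamma a_{\ell k}$ for agent $k$. The divergence between these two laws is $R(\gamma a_{\ell k},1)$. The chain rule now gives, for $i\ge N$,
\[
J_{k,i}\ge\frac12\sum_\ell R(\gamma a_{\ell k},1)+\sum_{t=1}^{N-1}(1-\kappa_0)\kappa_0^{t-1}\log\cosh\frac{vt}{2}.
\]
Let $N\to\infty$ and apply Jensen's inequality to the geometric law, whose mean is $1/(1-\kappa_0)$.
\end{proof}

For example, consider a ring with equal weights and $\gamma=K$. Then $v=\sum_\ell R(Ka_{\ell k},1)\ge(K-3)R(0,1)$, so the order $K/(1-\kappa_0)$ is also attained on sparse graphs. Note that the number of hypotheses grows with $K$ and $N$. We do not claim that \eqref{eq:sharp} is sharp for each fixed $H$.

\subsection{An Observable Model with Infinite Risk}

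Fix an integer $n\ge2/\epsilon^2$ and put $\epsilon_n\triangleq\sqrt{2/n}\le\epsilon$. There is one state of mode $s=0$, and there are $2^K$ states $(1,z)$ of mode $s=1$. The mode never changes, and in mode $1$ the signs $z$ are redrawn uniformly at every step. Agent $\ell$ observes a sign with density $1$ in mode $0$, and $1+\epsilon z_\ell\xi$ in state $(1,z)$. Agent $1$ also observes a conditionally independent sign $\zeta$ with density $1+\epsilon_n(2s-1)\zeta$. Assumption~\ref{as:3} holds by the choice of $\epsilon$.

\begin{proposition}\label{pr:infinite}
This model has $\sigma>0$ and $n^\star\le n$. If $\gamma\le2K$ and $|v|>12/n$, then $K^{-1}\sum_kJ_{k,i}$ grows at least linearly in $i$.
\end{proposition}
\begin{proof}
The two functions $1\pm\epsilon_n\zeta$ are linearly independent, and so are the $2^K$ functions $\prod_\ell(1+\epsilon z_\ell\xi_\ell)$. Hence the joint likelihoods are linearly independent, and $\sigma>0$.

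After one step, two centralized filters agree on the law of $z$ given the mode. Their $\chi$ value is then that of their mode marginals. By \eqref{eq:evidence}, these marginals evolve as filters for a fixed bit observed through $\zeta$ alone, with Bhattacharyya coefficient $\sqrt{1-\epsilon_n^2}$. Lemma~\ref{lem:bayes}, together with data processing at time $0$, gives
\[
\e\,\chi(p_n,\nu_n)\le(1-2/n)^{n/2}\chi(p,\nu)\le\tfrac12\chi(p,\nu).
\]

Let $x_{k,i}$ be the log-odds of mode $1$ under $\bmu_{k,i}$, and let $\bar x_i$ be its average over $k$. By \eqref{eq:evolve}--\eqref{eq:combine} and \eqref{eq:evidence},
\[
x_{k,i}=\sum_\ell a_{\ell k}x_{\ell,i-1}+v+\gamma a_{1k}\zeta_i\log\frac{1+\epsilon_n}{1-\epsilon_n},\qquad
\bar x_i=\bar x_{i-1}+v+\frac\gamma K\zeta_i\log\frac{1+\epsilon_n}{1-\epsilon_n}.
\]
We have $|\e[\zeta_i|s]|=\epsilon_n$, and the logarithm is at most $3\epsilon_n$. In either mode, the mean increment of $\bar x_i$ is therefore within $6\epsilon_n^2=12/n$ of $v$.

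The loss $-\log\bmu_{k,i}(\btheta_i^\circ)$ is nonnegative. It is at least $x_{k,i}$ when $s=0$, and at least $-x_{k,i}$ when $s=1$. Use the event $s=0$ if $v>12/n$, and the event $s=1$ if $v<-12/n$. Both have positive probability, so the expected loss, averaged over $k$, grows at least linearly. Finally, $J_{k,i}$ equals the expected loss minus the expected entropy of $\bmu_i^\star$, which is at most $\log H$.
\end{proof}

\appendix

\section{Auxiliary Results}

Since the likelihoods are positive, all beliefs at time $i$ have the same deterministic support, namely that of $\sT^i\mu_0^\star$. We only compare beliefs with a common support, and take sums and ratios over that support. Write $p(f)=\sum_\theta p(\theta)f(\theta)$ and $\osc f=\max f-\min f$. Hilbert's projective distance and the geometric pool are
\[
h(p,\nu)\triangleq\osc\log\frac\nu p,\qquad \sG_k(\nu_1,\dots,\nu_K)\propto\prod_\ell\nu_\ell^{a_{\ell k}} .
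\]
For tuples of beliefs, $h$ denotes the largest componentwise distance. None of the maps $\sT$, $\sB_\xi$ and $\sG_k$ increases $h$. Indeed, $\sT$ preserves inequalities $c_1p\le\nu\le c_2p$, the map $\sB_\xi$ shifts $\log(\nu/p)$ by a constant, and $\osc$ is a seminorm.

We use Hoeffding's lemma in the form $0\le\log p(e^f)-p(f)\le(\osc f)^2/8$. We also use the theorem of \cite{cohen} that a stochastic matrix contracts every $f$-divergence by its Dobrushin coefficient. In particular,
\begin{equation}\label{eq:sdpi}
\dkl(\sT p\|\sT\nu)\le\kappa\,\dkl(p\|\nu),\qquad \chi(\sT p,\sT\nu)\le\sqrt\kappa\,\chi(p,\nu).
\end{equation}

\begin{lemma}\label{lem:basic}
Both $\dkl(p\|\cdot)$ and $\chi(p,\cdot)$ are convex under geometric pooling: their value at $\sG_k(\nu_1,\dots,\nu_K)$ is at most the average, with weights $a_{\ell k}$, of their values at the $\nu_\ell$. Moreover, let $\varsigma(p)\triangleq\min\{1,2\sqrt{1-\max_\theta p(\theta)}\}$. If $h(\nu,\nu')\le u$, then
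\begin{align}
\dkl(p\|\nu')&\le\dkl(p\|\nu)+u,\label{eq:p1}\\
\sqrt{\dkl(p\|\nu')}&\le\sqrt{\dkl(p\|\nu)}+u/\sqrt8,\label{eq:p2}\\
\arsinh\chi(p,\nu')&\le\arsinh\chi(p,\nu)+u/2,\label{eq:p3}\\
\chi(p,\nu')&\le e^{u/2}\chi(p,\nu)+\varsigma(p)\sinh(u/2).\label{eq:p4}
\end{align}
\end{lemma}
\begin{proof}
Write $\nu\propto pe^r$. Then $\dkl(p\|\nu)=\log p(e^r)-p(r)$, which is convex in $r$. Also,
\begin{equation}\label{eq:sinh}
\chi(p,\nu)^2=p(e^r)p(e^{-r})-1=2\sum_{\theta,\theta'}p(\theta)p(\theta')\sinh^2\frac{r(\theta)-r(\theta')}2 .
\end{equation}
Thus $\chi$ is a weighted Euclidean norm of nonnegative convex functions of $r$, since $|\sinh|$ is convex. It is therefore convex in $r$. Pooling averages the functions $r$, which proves the first claim.

Now write $\nu'\propto\nu e^f$ with $\osc f\le u$. The increase in KL divergence is $\log\nu(e^f)-p(f)\le u$, which is \eqref{eq:p1}. By the inequalities of Hoeffding and Pinsker, the increase is also at most
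\[
\nu(f)-p(f)+u^2/8\le u\sqrt{\dkl(p\|\nu)/2}+u^2/8 .
\]
Completing the square gives \eqref{eq:p2}.

For $t\in[0,1]$, let $p_t^\pm\propto pe^{\pm(r+tf)}$ and $d(t)=\arsinh\chi(p,p_t^+)$. By \eqref{eq:sinh},
\[
\cosh^2d(t)=p(e^{r+tf})\,p(e^{-r-tf}),\qquad \sum_\theta\sqrt{p_t^+(\theta)p_t^-(\theta)}=\frac1{\cosh d(t)} .
\]
The second identity and the Cauchy--Schwarz inequality give $\dtv(p_t^+,p_t^-)\le\tanh d(t)$. Wherever $d(t)>0$, logarithmic differentiation of the first identity yields
\[
2d'(t)\tanh d(t)=p_t^+(f)-p_t^-(f)\le u\tanh d(t).
\]
Hence $d'\le u/2$ wherever $d>0$. As $d$ is continuous and nonnegative, \eqref{eq:p3} follows.

Finally, $\cosh x\le1+|\sinh x|$ implies $|\sinh(x+y)|\le e^{|y|}|\sinh x|+|\sinh y|$. By \eqref{eq:sinh} and Minkowski's inequality,
\[
\chi(p,\nu')\le e^{u/2}\chi(p,\nu)+\chi(p,p'),\qquad p'\propto pe^f .
\]
By \eqref{eq:p3}, $\chi(p,p')\le\sinh(u/2)$. The diagonal terms in \eqref{eq:sinh} vanish, so we also have
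\[
\chi(p,p')^2\le2\Big(1-\sum_\theta p(\theta)^2\Big)\sinh^2(u/2)\le4\big(1-\max_\theta p(\theta)\big)\sinh^2(u/2).
\]
This proves \eqref{eq:p4}.
\end{proof}

\begin{lemma}\label{lem:bayes}
If $\xi$ has density $\sum_\theta p(\theta)L^\star(\xi|\theta)$, then
\[
\e\,\dkl(\sB_\xi p\|\sB_\xi\nu)\le\dkl(p\|\nu),\qquad \e\,\chi(\sB_\xi p,\sB_\xi\nu)\le\beta\,\chi(p,\nu).
\]
\end{lemma}
\begin{proof}
The first inequality follows from the chain rule. For the second, we may assume $\chi=\chi(p,\nu)>0$. Let $f=(p/\nu-1)/\chi$, so that $\nu(f)=0$ and $\nu(f^2)=1$. Put $m_j(\xi)=\sum_\theta\nu(\theta)f(\theta)^jL^\star(\xi|\theta)$ for $j=0,1,2$. The density of $\xi$ is $m_0+\chi m_1$, and
\[
\frac{\sB_\xi p}{\sB_\xi\nu}=\frac{(1+\chi f)\,m_0}{m_0+\chi m_1}.
\]
The standard deviation of this ratio under $\sB_\xi\nu$ is $\chi(\sB_\xi p,\sB_\xi\nu)$. Therefore
\[
\e\,\chi(\sB_\xi p,\sB_\xi\nu)=\chi I,\qquad I\triangleq\int\sqrt{m_0m_2-m_1^2}\;d\xi .
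\]

Let $c_{\theta\theta'}=\nu(\theta)\nu(\theta')(f(\theta)-f(\theta'))^2$, and note that $\sum_{\theta<\theta'}c_{\theta\theta'}=1$. Lagrange's identity gives $m_0m_2-m_1^2=\sum_{\theta<\theta'}c_{\theta\theta'}L^\star(\xi|\theta)L^\star(\xi|\theta')$. Hence
\[
I\le\sum_{\theta<\theta'}\sqrt{c_{\theta\theta'}}\,\BC(\theta,\theta')\le\Big(\sum_{\theta<\theta'}\BC(\theta,\theta')^2\Big)^{1/2}.
\]

Next, \eqref{eq:sigma} extends to complex $g$. To see this, apply it to $\operatorname{Re}(e^{\mathrm jt}g)$, where $\mathrm j^2=-1$, and integrate over $t\in[0,2\pi]$. Take $g=\frac12\nu(1+\mathrm jf)^2$, which satisfies $\sum g=0$ and $\sum|g|=1$. Let
\[
U=\tfrac12(m_0+m_2),\qquad V=\Big|\sum_\theta g(\theta)L^\star(\xi|\theta)\Big|=\big|\tfrac12(m_0-m_2)+\mathrm jm_1\big| .
\]
Then $U^2-V^2=m_0m_2-m_1^2$, $\int U=1$ and $\int V\ge\sigma$. By the Cauchy--Schwarz inequality, $I^2\le\int(U-V)\int(U+V)\le1-\sigma^2$.
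\end{proof}

Lemma~\ref{lem:bayes} contracts only the first moment of $\chi$, which would lead to a risk bound that is linear in the perturbation. The next lemma obtains a quadratic bound by switching off the last $n$ perturbations, for every $n$.

\begin{lemma}\label{lem:recursion}
Let $(p_i)$ be beliefs with deterministic supports, adapted to a filtration $(\mathcal G_i)$. Let $\Gamma_i$ be a $\mathcal G_i$-measurable random map from tuples of beliefs with the support of $p_{i-1}$ to tuples, of the same fixed length, with the support of $p_i$. Let $\nu_i=(\nu_{k,i})_k$ be adapted tuples, and let $r\ge 0$. Assume that:
\begin{enumerate}
\item[(a)] $\Gamma_i$ does not increase $h$, and maps $(p_{i-1},\dots,p_{i-1})$ to $(p_i,\dots,p_i)$;
\item[(b)] $\max_k\e\,\chi(p_i,\Gamma_i(\pi)_k)\le r\max_k\e\,\chi(p_{i-1},\pi_k)$ for all $\mathcal G_{i-1}$-measurable tuples $\pi$;
\item[(c)] $h(p_0,\nu_{k,0})\le h_0$ and $h(\nu_i,\Gamma_i(\nu_{i-1}))\le u_i$, for finite constants with $\limsup_iu_i\le u$.
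\end{enumerate}
If $re^{u/2}<1$, then, with $\bar\varsigma=\limsup_i\e\,\varsigma(p_i)$,
\[
\limsup_{i\to\infty}\max_k\e\,\dkl(p_i\|\nu_{k,i})\le\frac{\bar\varsigma\,u\sinh(u/2)}{(1-r)(1-re^{u/2})}.
\]
\end{lemma}
\begin{proof}
By (a) and (c), $h(p_i,\nu_{k,i})\le h_0+u_1+\dots+u_i$. We may thus move the time origin forward, at the cost of changing $h_0$. Since the claimed bound is continuous in $u$, we may assume that $u_i\le u$ for all $i$.

Let $m_i=\max_k\e\,\chi(p_i,\nu_{k,i})$. By (b) and \eqref{eq:p4},
\[
m_i\le re^{u/2}m_{i-1}+\sinh(u/2)\,\e\,\varsigma(p_i).
\]
Since $m_0\le\sinh(h_0/2)$, the sequence $(m_i)$ is bounded, and
\begin{equation}\label{eq:mi}
\limsup_i m_i\le\frac{\bar\varsigma\sinh(u/2)}{1-re^{u/2}} .
\end{equation}

Fix $k$ and $i$, and let $d=\arsinh\chi(p_i,\nu_{k,i})$. Jensen's inequality gives
\[
\dkl(p_i\|\nu_{k,i})\le\log\big(1+\chi(p_i,\nu_{k,i})^2\big)=2\log\cosh d\le d^2 .
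\]
For $0\le n\le i$, set $\nu^{(n)}=\Gamma_i\circ\dots\circ\Gamma_{i-n+1}(\nu_{i-n})$, with $\nu^{(0)}=\nu_i$. By (a) and (c), $h(\nu_i,\nu^{(n)})\le nu$. Using \eqref{eq:p3}, then $\arsinh x\le x$, and then (b) repeatedly, we obtain
\[
\e\,(d-nu/2)_+\le\e\,\chi\big(p_i,\nu_k^{(n)}\big)\le r^nm_{i-n}.
\]
Also $d\le(h_0+iu)/2$ by \eqref{eq:p3}. Splitting the following integral at the points $nu/2$ gives
\[
\e\,d^2=2\int_0^{(h_0+iu)/2}\e\,(d-x)_+\,dx\le u\sum_{n=0}^{i-1}r^nm_{i-n}+h_0r^im_0 .
\]
As $(m_i)$ is bounded and $r<1$, the upper limit of the right-hand side is at most $u\limsup_im_i/(1-r)$. Now apply \eqref{eq:mi}.
\end{proof}

\begin{lemma}\label{lem:stable}
If the centralized filter is stable, then $n^\star<\infty$.
\end{lemma}
\begin{proof}
Fix $n$ and write $y=(\xi_1,\dots,\xi_n)$. Let $M_{x\theta}(y)$ be the joint density of the observations $y$ and the final state $\theta$, given the initial state $x$. Define
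\[
Q_{xx'}^{\theta\theta'}=M_{x\theta}M_{x'\theta'}-M_{x\theta'}M_{x'\theta},\qquad
V_{xx'}=\sum_{\theta<\theta'}\big|Q_{xx'}^{\theta\theta'}\big| .
\]
Let $\tilde p=pM$ and $\tilde\nu=\nu M$ be the unnormalized filters. The density of $y$ is $|\tilde p|=\sum_\theta\tilde p_\theta$. The identities of Lagrange and Cauchy--Binet give
\[
|\tilde p|^2\chi(p_n,\nu_n)^2=\sum_{\theta<\theta'}\frac{(\tilde p_\theta\tilde\nu_{\theta'}-\tilde p_{\theta'}\tilde\nu_\theta)^2}{\tilde\nu_\theta\tilde\nu_{\theta'}},\qquad
\tilde p_\theta\tilde\nu_{\theta'}-\tilde p_{\theta'}\tilde\nu_\theta=\sum_{x<x'}(p_x\nu_{x'}-p_{x'}\nu_x)Q_{xx'}^{\theta\theta'} .
\]
Since $M$ is nonnegative, $\tilde\nu_\theta\tilde\nu_{\theta'}\ge\nu_x\nu_{x'}|Q_{xx'}^{\theta\theta'}|$. Minkowski's inequality therefore yields
\[
|\tilde p|\,\chi(p_n,\nu_n)\le\sum_{x<x'}\frac{|p_x\nu_{x'}-p_{x'}\nu_x|}{\sqrt{\nu_x\nu_{x'}}}\sqrt{V_{xx'}} .
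\]
The squares of the fractions sum to $\chi(p,\nu)^2$. Integrating over $y$ and applying the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:uniform}
\e\,\chi(p_n,\nu_n)\le\chi(p,\nu)\Big[\sum_{x<x'}\Big(\int\sqrt{V_{xx'}}\,dy\Big)^2\Big]^{1/2}.
\end{equation}
The integrals do not depend on $p$ or $\nu$. It remains to show that they tend to zero.

Let $P_x(y)$ and $\pi^x$ be the observation density and the filter at time $n$ for the initial state $x$. Let $P(y)$ and $\pi$ be those for the uniform prior, and put $t_x=\dtv(\pi^x,\pi)$. Consider the strictly positive prior that averages the uniform law and the point mass at $x$. Its filter is $(P\pi+P_x\pi^x)/(P+P_x)$. Under the uniform prior, the expected distance of this filter from $\pi$ is
\[
\int\frac{PP_x}{P+P_x}\,t_x\,dy\ge\frac1{H+1}\int P_xt_x\,dy ,
\]
because $P_x\le HP$. Stability thus implies that $\varepsilon_x\triangleq\int P_xt_x\,dy\to0$ as $n\to\infty$.

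Finally, $Q_{xx'}^{\theta\theta'}=P_xP_{x'}\big[\pi^x_\theta(\pi^{x'}_{\theta'}-\pi^x_{\theta'})-\pi^x_{\theta'}(\pi^{x'}_\theta-\pi^x_\theta)\big]$. It follows that
\[
V_{xx'}\le P_xP_{x'}\|\pi^x-\pi^{x'}\|_1\le2P_xP_{x'}(t_x+t_{x'}).
\]
By the Cauchy--Schwarz inequality, $\int\sqrt{V_{xx'}}\,dy\le\sqrt{2\varepsilon_x}+\sqrt{2\varepsilon_{x'}}\to0$. Hence \eqref{eq:uniform} implies \eqref{eq:memory} for large $n$.
\end{proof}

\section{Proof of Theorem \ref{th:upper}}\label{app:upper}

\noindent\textbf{Perturbed filters.} Define
\[
\Gamma_i(\pi)_k\triangleq\sB_{\bxi_i}\sG_k(\sT\pi_1,\dots,\sT\pi_K).
\]
The argument of this step also applies to the map $\Gamma_i=\sB_{\bxi_i}\sT$ on single beliefs. Given $\f_{i-1}$, the observation $\bxi_i$ has density $\sum_\theta\bmeta_i^\star(\theta)L^\star(\cdot|\theta)$. Let $\pi$ be an $\f_{i-1}$-measurable tuple. Applying Lemma~\ref{lem:bayes} conditionally on $\f_{i-1}$, then convexity under pooling, and then \eqref{eq:sdpi}, we obtain
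\begin{align*}
\max_k\e\,\dkl(\bmu_i^\star\|\Gamma_i(\pi)_k)&\le\kappa\max_k\e\,\dkl(\bmu_{i-1}^\star\|\pi_k),\\
\max_k\e\,\chi(\bmu_i^\star,\Gamma_i(\pi)_k)&\le q\max_k\e\,\chi(\bmu_{i-1}^\star,\pi_k).
\end{align*}
Conditions (a) and (b) of Lemma~\ref{lem:recursion} therefore hold with $p_i=\bmu_i^\star$ and $r=q$.

Let $(\nu_i)$ be any adapted sequence that satisfies condition (c), and put $j_i=\max_k\e\,\dkl(\bmu_i^\star\|\nu_{k,i})$. By \eqref{eq:p1}, and by \eqref{eq:p2} with Minkowski's inequality,
\[
j_i\le\kappa j_{i-1}+u_i,\qquad \sqrt{j_i}\le\sqrt{\kappa j_{i-1}}+u_i/\sqrt8 .
\]
These recursions bound $\limsup_ij_i$ by the first two entries of \eqref{eq:Phi}. Lemma~\ref{lem:recursion} gives the third, since $\bar\varsigma\le\min\{1,2\sqrt{P_e}\}$ by Jensen's inequality. Thus
\begin{equation}\label{eq:general}
\limsup_{i\to\infty}j_i\le\Phi(u).
\end{equation}

\noindent\textbf{The agents.} By \eqref{eq:evolve}--\eqref{eq:combine},
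\[
\bmu_{k,i}\propto e^{\Delta_{k,i}}\,\Gamma_i(\bmu_{1,i-1},\dots,\bmu_{K,i-1})_k,\qquad
\Delta_{k,i}(\theta)=\sum_\ell(\gamma a_{\ell k}-1)\log L_\ell(\bxi_{\ell,i}|\theta).
\]
Since $\osc\Delta_{k,i}\le\delta$, inequality \eqref{eq:general} proves \eqref{eq:direct}.

\medskip
\noindent\textbf{The centroid.} Assume $\tau<1$, and let $w_i=\max_{k,k'}h(\bmu_{k,i},\bmu_{k',i})$. Up to a constant in $\theta$,
\[
\log\bmu_{k,i}-\log\bmu_{k',i}=\sum_\ell(a_{\ell k}-a_{\ell k'})\log\bpsi_{\ell,i}.
\]
The positive and negative parts of the coefficients have equal mass, which is at most $\tau$. Hence
\[
w_i\le\tau\max_{\ell,\ell'}h(\bpsi_{\ell,i},\bpsi_{\ell',i})\le\tau(w_{i-1}+4\alpha\gamma).
\]
It follows that $w_i\le\bar w_i\triangleq\tau^iw_0+4\alpha\gamma\tau/(1-\tau)$. The sequence $\bar w_i$ is deterministic, and $\bar w_i^2/8\to\omega$.

Define the centroid $\bar\bmu_i\propto\prod_k\bmu_{k,i}^{1/K}$. As $A$ is doubly stochastic,
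\[
\log\bar\bmu_i=\frac1K\sum_\ell\log\sT\bmu_{\ell,i-1}+\frac\gamma K\log L^\star(\bxi_i|\cdot)+\text{const}.
\]
Put $f_\ell=\log\bmu_{\ell,i-1}-\frac1K\sum_k\log\bmu_{k,i-1}$. Then $\bmu_{\ell,i-1}\propto\bar\bmu_{i-1}e^{f_\ell}$, with $\sum_\ell f_\ell=0$ and $\osc f_\ell\le\bar w_{i-1}$. For $\theta$ in the support at time $i$, let $\pi_\theta$ be the belief $\pi_\theta(\theta')\propto T(\theta|\theta')\bar\bmu_{i-1}(\theta')$. Up to a constant in $\theta$,
\[
\frac1K\sum_\ell\log(\sT\bmu_{\ell,i-1})(\theta)-\log(\sT\bar\bmu_{i-1})(\theta)
=\frac1K\sum_\ell\big[\log\pi_\theta(e^{f_\ell})-\pi_\theta(f_\ell)\big].
\]
The linear terms could be inserted because they sum to zero. By Hoeffding's lemma, the right-hand side lies in $[0,\bar w_{i-1}^2/8]$. Since $\osc\log L^\star(\bxi_i|\cdot)\le2K\alpha$, we conclude that
\begin{equation}\label{eq:centroidstep}
h\big(\bar\bmu_i,\sB_{\bxi_i}\sT\bar\bmu_{i-1}\big)\le2\alpha|\gamma-K|+\bar w_{i-1}^2/8\ \longrightarrow\ \bar\delta .
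\end{equation}
By \eqref{eq:general} for single beliefs, $\bar J\triangleq\limsup_i\e\,\dkl(\bmu_i^\star\|\bar\bmu_i)\le\Phi(\bar\delta)$. Finally, $h(\bmu_{k,i},\bar\bmu_i)\le\bar w_i$, so \eqref{eq:p2} and Minkowski's inequality give
\begin{equation}\label{eq:transfer}
\sqrt{J_\infty}\le\sqrt\omega+\sqrt{\bar J}.
\end{equation}
This proves \eqref{eq:centroid}. \qed

\section{Proof of Theorem \ref{th:sharp}}\label{app:sharp}

The constants $c_0,c_1$ below are positive and depend only on $\alpha$. We use the inequalities $\phi(t)\phi(x)\le\phi(tx)\le\max\{t,t^2\}\phi(x)$ for $t,x\ge0$.

\medskip
\noindent\textbf{Upper bound.} Since $1-\sqrt\kappa\ge(1-\kappa)/2$, we have $\Phi(u)\le\phi(u/(1-\kappa_0))$. If $\gamma\tau_0\le1/2$, then $\tau_0\le1/2$ because $\gamma\ge1$. Hence
\begin{equation}\label{eq:small}
\omega\le8\alpha^2\phi(\gamma\tau_0),\qquad \bar\delta\le(2\alpha+8\alpha^2)\,b,
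\end{equation}
and \eqref{eq:centroid} gives the upper bound. If $\gamma\tau_0>1/2$, then $\gamma\tau_0\le2\phi(\gamma\tau_0)$. By \eqref{eq:compare}, $\delta\le8\alpha b$, and \eqref{eq:direct} gives the upper bound.

\medskip
\noindent\textbf{Lower bound.} We may assume $\tau_0<1$, because $W$ is nondecreasing in $\tau_0$ and the right-hand side of \eqref{eq:sharp} is continuous. Let $c_0=\frac12\min_{[0,3]}\Lambda''$. For $x\ge0$ and $y\in[1/2,2]$,
\begin{equation}\label{eq:bregman}
R(x,y)\ge c_0\,\phi(|x-y|).
\end{equation}
This follows from Taylor's formula if $|x-y|\le1$, and then from the convexity of $R(\cdot,y)$ otherwise.

For $r\in\{0,\tau_0\}$, consider $A_r=(1-r)\mathbf 1\mathbf 1^\top/K+rI$. It is an admissible matrix with $\tau(A_r)=r$, and its columns are permutations of one another. Let $v_r$ be the corresponding value of $v$.

In a column of $\gamma A_{\tau_0}$, the diagonal entry exceeds the others by $\gamma\tau_0$. Some entry is therefore at distance at least $\gamma\tau_0/2$ from $1$. Proposition~\ref{pr:ergodic} and \eqref{eq:bregman} give
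\begin{equation}\label{eq:low1}
W(\kappa_0)\ge\frac{c_0}8\,\phi(\gamma\tau_0).
\end{equation}

Next, let $y=\gamma/K$. Since $\Lambda(0)=\Lambda(1)=0$, the error formula for linear interpolation gives $\Lambda(y)=\frac12\Lambda''(x)\,y(y-1)$ for some $x\in[0,2]$. Thus
\[
|v_0|=K|\Lambda(y)|\ge\frac{c_0}2\,|\gamma-K| .
\]
The entries of a column of $\gamma A_{\tau_0}$ have mean $y$, and the diagonal entry exceeds $y$ by $\gamma\tau_0(1-1/K)\ge\gamma\tau_0/2$. Hence
\[
v_{\tau_0}-v_0=\sum_\ell R\big(\gamma[A_{\tau_0}]_{\ell k},y\big)\ge\frac{c_0}4\,\phi(\gamma\tau_0).
\]
Adding the last two inequalities, we obtain
\begin{equation}\label{eq:drift}
\max\{|v_0|,|v_{\tau_0}|\}\ge\tfrac13\big(|v_0|+|v_{\tau_0}-v_0|\big)\ge c_1b,\qquad c_1=c_0/12 .
\end{equation}
Choose the matrix that attains this maximum. Since $\log\cosh x\ge\phi(|x|)/3$, Proposition~\ref{pr:ergodic} gives
\[
W(\kappa_0)\ge\frac13\,\phi\Big(\frac{c_1b}{2(1-\kappa_0)}\Big).
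\]
Averaging this inequality with \eqref{eq:low1} completes the proof. \qed

\section{Proof of Theorem \ref{th:memory}}\label{app:memory}

Fix $i_0\in\{0,\dots,n^\star-1\}$ and consider the times $i_j=i_0+jn^\star$. We apply Lemma~\ref{lem:recursion} to single beliefs, with $\mathcal G_j=\f_{i_j}$, $p_j=\bmu_{i_j}^\star$ and $\nu_j=\bar\bmu_{i_j}$. The map $\Gamma_j$ is the composition of the $n^\star$ centralized steps from time $i_{j-1}$ to time $i_j$, so (a) holds.

Given $\f_{i_{j-1}}$, the subsequent observations come from the same HMM with initial law $\bmu_{i_{j-1}}^\star$. By \eqref{eq:memory}, condition (b) holds with $r=1/2$. Centralized steps do not increase $h$, so summing \eqref{eq:centroidstep} over a block gives (c) with $u=n^\star\bar\delta\le1$. As $i_0$ is arbitrary,
\[
\bar J\le\frac{u\sinh(u/2)}{\frac12\big(1-\frac12e^{u/2}\big)}\le\frac{\sinh(1/2)}{\frac12\big(1-\frac12e^{1/2}\big)}\,u^2\le6u^2 .
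\]
Together with \eqref{eq:transfer}, this proves \eqref{eq:memorybound}.

Take $c=\min\{1/4,1/(2\alpha+8\alpha^2)\}$ and suppose that $nb\le c$. Then $\gamma\tau_0\le1/2$, so \eqref{eq:small} holds and $n\bar\delta\le1$. The upper bound in \eqref{eq:below} now follows from \eqref{eq:memorybound}. For the lower bound, put $\kappa_0=4^{-1/n}$. Every model with $\kappa\le\kappa_0$ has $q^n\le1/2$, and hence $n^\star\le n$. Thus $W^\star(n)\ge W(\kappa_0)$. Since $1-\kappa_0\le(\log4)/n$ and $nb\le1$, Theorem~\ref{th:sharp} gives the lower bound.

Finally, take $C=\max\{2/\epsilon^2,13/c_1\}$ and suppose that $n\ge C$ and $nb\ge C$. If $\tau_0<1$, then \eqref{eq:drift} provides an admissible matrix with $|v|\ge13/n$. If $\tau_0=1$, applying \eqref{eq:drift} to a value slightly below $1$ provides one with $|v|>12/n$. In both cases, Proposition~\ref{pr:infinite} gives a model with $\sigma>0$, $n^\star\le n$ and $J_\infty=\infty$. This proves \eqref{eq:above}. \qed

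\end{document}
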